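\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Exact null controllability of stochastic fourth order semi-discrete parabolic equations: uniform bounds and sharp Gevrey costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite difference approximation, with mesh size $h$, of a clamped stochastic fourth order parabolic equation on an interval. For bounded adapted coefficients, a localized drift control and a diffusion control on the whole interval steer the state exactly to zero, at a cost that stays bounded as $h\to0$. We then drop the diffusion control. The cost still stays bounded if the coefficients are analytic in space and the control region contains neighbourhoods of both endpoints. For an arbitrary open control region and coefficients of Gevrey order $\sigma\in(1,2]$ in space, the cost is at most $\exp(Ch^{-2+1/\sigma})$. A deterministic, time dependent coefficient shows that this power of $h$ is optimal whenever the control region is not dense. The upper bounds come from a Carleman estimate whose parameter is not restricted by $h$, and from a convexity inequality for exponentially weighted norms.
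\end{abstract}

\noindent{\bf Mathematics Subject Classification.} Primary 93B05; Secondary 93B07, 60H15, 65M06.

\medskip
\noindent{\bf Key Words.} Semi-discrete stochastic equation, fourth order, uniform null controllability, single control, Gevrey class, Carleman estimate.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. A subscript $\mathbb F$ on a function space indicates progressively measurable processes.

Put $G=(0,1)$, and let $\chi_{G_0}$ be the indicator of a nonempty open set $G_0\subset G$. The continuous model is
\[
dy+\partial_x^4y\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW\ \text{ in }(0,T)\times G,\qquad y=\partial_xy=0\ \text{ on }\partial G,
\]
where $a_1,a_2$ are bounded and adapted and $u,v$ are controls. For the null controllability of equations of this type, see \cite{GCL,LW22}.

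Let $h=1/(N+1)$, $x_i=ih$ and $\M=\{x_1,\dots,x_N\}$. Functions on $\M$ are extended by zero to $h\mathbb Z$, which encodes the clamped conditions. Set
\[
(\A y)(x)=h^{-4}\big(y(x+2h)-4y(x+h)+6y(x)-4y(x-h)+y(x-2h)\big),\qquad x\in\M .
\]
The semi-discrete system is
\begin{equation}\label{state}
dy+\A y\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW\ \text{ in }(0,T)\times\M,\qquad y(0)=y_0 .
\end{equation}

The usual discrete Carleman estimates require the large parameter to be at most a small multiple of $1/h$. They lead to $\phi$-null controllability, in which uniformly bounded controls reach a final state that tends to zero with $h$. We refer to \cite{BHL,BL} for second order equations, to \cite{CLNP} for fourth order equations, and to \cite{Zhao,LPP} for stochastic second order equations.

For \eqref{state}, Wang and Zhao \cite[Theorem 1.1]{WZ} obtained controls of cost $e^{C(1+T^{-1}+\mathcal H^{2/7}+T+\mathcal H^2T)}$ and a final state of order $e^{-c/h}$. Here $\mathcal H$ is the sum of the supremum norms of $a_1$ and $a_2$, and $h\le c(1+T^{-1}+\mathcal H^{2/7})^{-1}$ is required. They asked whether zero can be reached exactly at uniform cost, and what can be done without $v$ \cite[Remarks 1.1 and 1.3]{WZ}.

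The closest results concern second order equations. In one dimension, uniform exact null controllability of the scheme was proved in \cite{ABM} in the deterministic autonomous case, and by L\"u and Wang \cite{LWlift} in the stochastic case with two controls. For the continuous stochastic heat equation, one control suffices when the noise coefficient does not depend on $x$ \cite{Lu11}, and on the torus when it is analytic \cite{LWan}. Huang and Liu \cite{HL} showed that one control may fail in every Gevrey class of order greater than one. We address both questions of \cite{WZ}, and we determine how the worst cost of a single control depends on the Gevrey order.

We use the following notation. For grid functions, $\langle u,w\rangle=h\sum u\bar w$ and $|u|_h^2=\langle u,u\rangle$; this defines $L^2_h(\M)$. For processes,
\[
\|u\|^2=\E\int_I|u|_h^2\,dt,
\]
where $I$ is the time interval under consideration, by default $(0,T)$. The same symbol is used for scalar processes. We write $|u|_{h,B}$ and $\|u\|_B$ when only the nodes in a set $B$ are counted. The coefficients $a_1,a_2$ are real, bounded and progressively measurable, with essential suprema $|a_k|_\infty$. The controls belong to $L^2_{\mathbb F}(0,T;L^2_h(\M))$, and $y_0\in L^2_h(\M)$. Unless stated otherwise, $c$, $C$ and $h_0$ are positive constants depending only on $G_0$. Finally, put
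\[
\lambda=1+T^{-1/3}+|a_1|_\infty^{2/7},\qquad \ell=\frac1h\log(1+h\lambda),\qquad\text{so that }\ \log2\le\ell\le\lambda .
\]

Our first result concerns two controls.

\begin{theorem}\label{two}
For every $T>0$, $h\le h_0$ and $y_0$, there are controls $(u,v)$ such that the solution of \eqref{state} satisfies $y(T)=0$ a.s.\ and
\[
\|u\|^2+\|v\|^2\le(1+|a_2|_\infty^2)\,e^{C\ell}\,|y_0|_h^2 .
\]
\end{theorem}

\begin{remark}
Since $\ell\le\lambda$, the cost is bounded uniformly in $h$. Compared with \cite[Theorem 1.1]{WZ}, there is no remainder, the mesh is not restricted by $T$ or by the coefficients, $T^{-1}$ becomes $T^{-1/3}$, and the terms $T+\mathcal H^2T$ disappear. For small $T$ and non-dense $G_0$, the joint dependence of $\ell$ on $T$ and $h$ is optimal (Proposition \ref{sharpT}). We make no claim about the optimality of the exponent $2/7$.
\end{remark}

To work with one control, we measure regularity on the mesh. For $0<\rho\le1$, consider the following condition.
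\begin{itemize}
\item[$(\mathrm H_\rho)$] For a.e.\ $(t,\omega)$, the functions $a_1$ and $a_2$ agree on $\M$ with functions that are holomorphic and bounded by $\mathcal H_\rho$ in $\{\zeta\in\mathbb C:\dist(\zeta,[0,1])<\rho\}$.
\end{itemize}
Any bounded coefficients satisfy $(\mathrm H_\rho)$ for some $\mathcal H_\rho$ depending on $h$. For coefficients analytic on $[0,1]$, uniformly in $(t,\omega)$, both $\rho$ and $\mathcal H_\rho$ can be taken independent of $h$.

\begin{theorem}\label{one}
Assume $(\mathrm H_\rho)$, and let $T>0$ and $h\le h_0\rho$. For every $y_0$ there is a control $u$ such that the solution of \eqref{state} with $v=0$ satisfies $y(T)=0$ a.s., and $\|u\|^2\le C_{obs}|y_0|_h^2$. One may take
\begin{itemize}
\item[(i)] $C_{obs}=\exp\big(e^{C/\rho}(1+T^{-1/3}+\mathcal H_\rho^{1/2})\big)$, if $G\setminus G_0$ is compact;
\item[(ii)] $C_{obs}=\exp\big(Ch^{-1}[\rho^{-1}+\log(h^{-1}+T^{-1}+\mathcal H_\rho)]\big)$, for any $G_0$.
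\end{itemize}
\end{theorem}

Part (i) gives exact null controllability, uniformly in $h$ and with one control, for analytic coefficients. Optimizing $\rho$ in part (ii) gives the sharp cost for Gevrey coefficients. We say that $a$ is of \emph{Gevrey order} $\sigma$ if, for some constant $L$ and a.e.\ $(t,\omega)$,
\begin{equation}\label{gevrey}
|\partial_x^na(t,x)|\le L^{n+1}(n!)^\sigma\qquad(x\in\mathbb R,\ n\ge0).
\end{equation}

\begin{theorem}\label{gev}
Let $1<\sigma\le2$.
\begin{itemize}
\item[(i)] Suppose that $a_1,a_2$ satisfy \eqref{gevrey}. For all small $h$, every $y_0$ can be steered to $y(T)=0$ with $v=0$ and
\[
\|u\|^2\le\exp(C'h^{-2+1/\sigma})\,|y_0|_h^2,\qquad C'=C'(G_0,T,L,\sigma).
\]
For $\sigma=2$ it is enough that $|a_1|_\infty,|a_2|_\infty\le L$.
\item[(ii)] There is a deterministic measurable function $a(t,x)$ of Gevrey order $\sigma$, independent of $h$, such that the following holds for $a_1=0$ and $a_2=a$. Let $T>0$, let $J\subset G$ be an open interval, and let $y_0\in C([0,1])$ be not identically zero on $J$. Then there is $c'>0$ such that, for all small $h$ and all controls with $\chi_{G_0}u=v=0$ on $J$,
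\[
\E|y(T)|_h^2+\exp(-c'h^{-2+1/\sigma})\big(\|u\|^2+\|v\|^2\big)\ge c' .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $G_0$ is not dense in $G$. The worst cost of one control in the Gevrey class of order $\sigma>1$ is then $\exp(\Theta(h^{-\min\{2-1/\sigma,\,3/2\}}))$. Even reaching a fixed small ball can be this expensive, so $\phi$-null controllability with one control fails in general, for every $\phi$. We do not know whether the condition on $G_0$ in Theorem \ref{one}(i) is necessary.
\end{remark}

The adjoint of \eqref{state} is
\begin{equation}\label{adj}
dz=(\A z-a_1z-a_2Z)\,dt+Z\,dW,\qquad z(T)=z_T\in L^2_{\mathcal F_T}(\Omega;L^2_h(\M)).
\end{equation}
For the well-posedness of \eqref{state} and \eqref{adj}, see \cite[Theorems 3.2 and 4.2]{LZ}. Our upper bounds follow from two observability inequalities without remainder.

\begin{theorem}\label{obs}
\begin{itemize}
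\item[(a)] Let $h\le h_0$. There is $T_*\in(0,\min\{T,1\}]$ with $|a_1|_\infty T_*\le C\ell$ such that, for every deterministic potential $a$ with $|a|\le|a_1|_\infty$, all solutions of $z'=\A z-az$ satisfy
\[
|z(0)|_h^2\le e^{C\ell}\int_0^{T_*}|z|_{h,G_0}^2\,dt .
\]
\item[(b)] Under the assumptions of Theorem \ref{one}, all solutions of \eqref{adj} satisfy $|z(0)|_h^2\le C_{obs}\|z\|_{G_0}^2$.
\end{itemize}
\end{theorem}

Part (b) rests on a convexity argument (Proposition \ref{core}). Part (a) rests on a Carleman estimate in which $sh$ is arbitrary. Put
\[
\varphi(x)=x+\frac{x^2}2,\qquad\Lambda(\kappa)=\frac2h\sinh\frac{\kappa h}2,\qquad\Gamma(s)=\frac19\Lambda(s)^{7/2}.
\]

\begin{theorem}\label{carl}
Let $s,\beta>0$. If $w\in H^1(\mathbb R;L^2_h(\M))$ has compact support in time and vanishes at $x_{N-1}$ and $x_N$, then, with $I=\mathbb R$,
\[
\big(\Gamma(s)-2\sqrt\beta\big)\|e^{s\varphi-\beta t^2}w\|\le\|e^{s\varphi-\beta t^2}(\partial_t-\A)w\| .
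\]
\end{theorem}

Section \ref{s2} collects auxiliary facts. Theorems \ref{carl} and \ref{obs} are proved in Sections \ref{s3} and \ref{s4}. The controls are constructed in Section \ref{s5}, and Section \ref{s6} contains the lower bounds.

\section{Some preliminary results}\label{s2}

Let
\[
D_hu(x)=\frac{u(x+h/2)-u(x-h/2)}h,\qquad A_hu(x)=\frac{u(x+h/2)+u(x-h/2)}2 .
\]
Then $\A u$ is the restriction of $D_h^4u$ to $\M$, and $\langle\A u,u\rangle=|D_h^2u|_h^2$. The discrete Leibniz formula is
\[
D_h^4(\chi u)=\sum_{k=0}^4\binom4k(A_h^kD_h^{4-k}\chi)(A_h^{4-k}D_h^ku).
\]
Suppose that $\chi$ is real, $0<S\le1/h$, and $|\chi^{(k)}|\le CS^k$ for $1\le k\le4$. Since $|A_h^4\chi-\chi|\le ChS$ and $|D_h^4u|_h\le2h^{-1}|D_h^3u|_h$, we get
\begin{equation}\label{leib}
\big|[D_h^4,\chi]u\big|_h\le C\sum_{k=0}^3S^{4-k}|D_h^ku|_h .
\end{equation}
The commutator is antisymmetric and only involves nodes within $2h$ of $\supp\chi'$. The norms on the right may be restricted to points within $4h$ of that set.

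For finitely supported $u$, put $\widehat u(\kappa)=h\sum_xe^{\kappa x}u(x)$. This function is entire with period $2\pi\ii/h$, and
\begin{equation}\label{pars}
\widehat{D_h^4u}=\Lambda^4\widehat u,\qquad\int_{-\pi/h}^{\pi/h}|\widehat u(q+\ii\xi)|^2d\xi=2\pi|e^{qx}u|_h^2\quad(q\in\mathbb R).
\end{equation}
For $q>0$, the ratio $\Lambda(q)/q$ is increasing and $q\le\Lambda(q)\le e^{q/2}$.

\begin{lemma}\label{symbol}
For $q\in\mathbb R$ and $|\xi|\le\pi/h$,
\begin{equation}\label{garding}
\Re\Lambda(q+\ii\xi)^4\ge\xi^4/13-17\Lambda(q)^4 .
\end{equation}
If $q>0$ and $S=\frac18\min\{q,1/h\}$, then $|\Lambda(\kappa)|\le\Lambda(q)e^{2|\kappa-q|/S}$ for all $\kappa\in\mathbb C$, and $\Re\Lambda(\kappa)^4\ge\frac12\Lambda(q)^4$ for $|\kappa-q|\le S/20$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{parts}
\Lambda(q+\ii\xi)=X+\ii Y,\qquad X=\Lambda(q)\cos\frac{\xi h}2,\qquad Y=\frac2h\cosh\frac{qh}2\sin\frac{\xi h}2 .
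\end{equation}
Now \eqref{garding} follows from $X^4-6X^2Y^2+Y^4\ge Y^4/2-17X^4$ and $|Y|\ge2|\xi|/\pi$.

Next, $|\Lambda'(\kappa)|\le\cosh(qh/2)e^{h|\kappa-q|/2}$ and $\cosh(qh/2)\le1+h\Lambda(q)/2\le\Lambda(q)/S$. Hence $|\Lambda(\kappa)/\Lambda(q)-1|\le re^r$ with $r=|\kappa-q|/S$. This gives the other two assertions.
\end{proof}

\begin{lemma}\label{comm}
Fix a real $\chi\in C^\infty(\mathbb R)$ with $\chi'$ compactly supported in $G_0$. For $h\le h_0$, $0<\varepsilon\le1$ and real $z\in L^2_h(\M)$,
\[
\big|[D_h^4,\chi]z\big|_h\le C\varepsilon(|\A z|_h+|z|_h)+C\varepsilon^{-3}|z|_{h,G_0},
\]
where $C$ and $h_0$ depend on $\chi$ and $G_0$.
\end{lemma}

\begin{proof}
Choose $\chi_1,\chi_2\in C_c^\infty(G_0;[0,1])$ with $\chi_1=1$ near $\supp\chi'$ and $\chi_2=1$ near $\supp\chi_1$. We use \eqref{leib}, Parseval's identity, and $r^k\le\varepsilon r^4+\varepsilon^{-3}$ for $r\ge0$ and $k\le3$. They give
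\[
\big|[D_h^4,\chi]z\big|_h=\big|[D_h^4,\chi]\chi_1z\big|_h\le C\varepsilon|D_h^4(\chi_1z)|_h+C\varepsilon^{-3}|\chi_1z|_h .
\]
Put $K=|\A z|_h+|z|_h$. Summation by parts gives $|D_h^kz|_h\le K$ for $k\le2$. With $g=D_h^2z$, it also gives
\[
\langle(A_h\chi_2)D_hg,D_hg\rangle=\tfrac12\langle(D_h^2\chi_2)g,g\rangle-\langle\chi_2g,\A z\rangle\le CK^2 .
\]
This bounds $D_h^3z$ near $\supp\chi_1$. By \eqref{leib}, $|D_h^4(\chi_1z)|_h\le CK$.
\end{proof}

The last lemma is a form of Miller's telescoping argument \cite{Miller}.

\begin{lemma}\label{tele}
Let $\mathcal E\ge0$ be bounded and $O\ge0$ integrable on $[0,T]$. Let $s_0>0$ and $\tau:[s_0,\infty)\to(0,\infty)$, with $s\tau(s)$ nonincreasing and $71\tau(s_0)\le T$. Suppose that
\begin{equation}\label{relaxed}
\mathcal E(t)\le e^{-s}\mathcal E(t+\tau(s))+e^{70s}\int_t^{t+\tau(s)}O\qquad(s\ge s_0,\ 0\le t\le T-\tau(s)).
\end{equation}
Then $\mathcal E(0)\le e^{70s_0}\int_0^{71\tau(s_0)}O$.
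\end{lemma}

\begin{proof}
Put $s_k=(71/70)^ks_0$, $t_0=0$ and $t_{k+1}=t_k+\tau(s_k)$. Then $t_k\le71\tau(s_0)$, and
\[
e^{-70s_k}\mathcal E(t_k)-e^{-70s_{k+1}}\mathcal E(t_{k+1})\le\int_{t_k}^{t_{k+1}}O .
\]
Sum over $k$.
\end{proof}

\section{Proof of the Carleman estimate}\label{s3}

We adapt the classical method of factoring into first order operators. On the lattice the factorization is exact, so no expansion in $sh$ is needed.

\begin{proof}[Proof of Theorem \ref{carl}]
\emph{Step 1.} For finitely supported sequences $(w_i)_{i\ge1}$, let $|w|_s^2=h\sum e^{2s\varphi(x_i)}|w_i|^2$. Define the shifts $(\mathsf Bw)_i=w_{i-1}$, with $w_0=0$, and $(\mathsf Fw)_i=w_{i+1}$. The increments $d_i=s\varphi(x_{i+1})-s\varphi(x_i)$ satisfy $d_i\ge sh$ and $d_{i+1}-d_i=sh^2$. Thus
\begin{equation}\label{shifts}
|\mathsf Bw|_s\ge e^{sh}|w|_s,\qquad|\mathsf Fw|_s\le e^{-sh}|w|_s,\qquad|\mathsf B^*w|_s\le e^{-sh^2}|\mathsf Bw|_s,
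\end{equation}
where $\mathsf B^*$ is the adjoint for $|\cdot|_s$. For every $\mu\in\mathbb C$,
\[
|(\mu-\mathsf B)w|_s^2=|(\bar\mu-\mathsf B^*)w|_s^2+|\mathsf Bw|_s^2-|\mathsf B^*w|_s^2 .
\]
By concavity, $1-e^{-2sh^2}\ge h(1-e^{-sh})$. Therefore
\begin{equation}\label{factor}
|(\mu-\mathsf B)w|_s\ge\delta|w|_s,\qquad\delta=e^{sh}\sqrt{h(1-e^{-sh})}.
\end{equation}

\emph{Step 2.} Let $\zeta\in\mathbb C$, and let $w\in L^2_h(\M)$ vanish at $x_{N-1}$ and $x_N$. Write $h^4\zeta=\xi^2$, and choose $\mu_1,\mu_2$ of modulus at least one with
\[
\mu_1+\mu_1^{-1}=2+\xi,\qquad\mu_2+\mu_2^{-1}=2-\xi .
\]
At every node $x_i$ with $i\ge1$,
\[
h^4(\A-\zeta)w=(1-\mu_1^{-1}\mathsf F)(1-\mu_2^{-1}\mathsf F)g,\qquad g=(\mu_1-\mathsf B)(\mu_2-\mathsf B)w .
\]
We claim that $|\mu_1-1|\le4|\mu_1-\mu_2|$. Otherwise $r=(\mu_2-1)/(\mu_1-1)$ satisfies $|r-1|<1/4$, and $|\mu_2/\mu_1-1|<1/2$. Both $r^2$ and $\mu_2/\mu_1$ then have positive real part. But $(\mu_1-1)^2/\mu_1=\xi=-(\mu_2-1)^2/\mu_2$ gives $r^2=-\mu_2/\mu_1$, a contradiction.

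By \eqref{factor}, $|(\mu_k-\mathsf B)w|_s\le|g|_s/\delta$ for $k=1,2$. Hence $|\mu_1-\mu_2||w|_s\le2|g|_s/\delta$, and
\[
(e^{sh}-1)|w|_s\le|(1-\mathsf B)w|_s\le|(\mu_1-\mathsf B)w|_s+|\mu_1-1||w|_s\le9|g|_s/\delta .
\]
Using the bound for $\mathsf F$ in \eqref{shifts}, we conclude that
\begin{equation}\label{resolvent}
|(\A-\zeta)w|_s\ge\tfrac19h^{-7/2}e^{2sh}(1-e^{-sh})^{7/2}|w|_s\ge\Gamma(s)|w|_s .
\end{equation}

\emph{Step 3.} Let $w$ be as in the theorem. Put $V=e^{-\beta t^2}w$ and $f=e^{-\beta t^2}(\partial_t-\A)w$. Let $\vartheta$ be the multiple of $e^{-\beta t^2}$ with $\int\vartheta^2=1$, so that $\int t^2\vartheta^2=1/(4\beta)$. For $r\in\mathbb R$,
\[
(\partial_t+2\beta r-\A)\big(\vartheta(t-r)V\big)=\vartheta(t-r)\big(f-4\beta(t-r)V\big).
\]
Take the Fourier transform in $t$, apply \eqref{resolvent}, and then take the $L^2$ norm in $r$. The result is
\[
\Gamma(s)\|e^{s\varphi}V\|\le\|e^{s\varphi}f\|+2\sqrt\beta\,\|e^{s\varphi}V\|.\qedhere
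\]
\end{proof}

\section{Proof of the observability inequalities}\label{s4}

Fix $\chi_L\in C^\infty(\mathbb R;[0,1])$, equal to $1$ near $(-\infty,0]$ and to $0$ near $[1,\infty)$, with $\chi_L'$ compactly supported in $G_0$. The reflection $x\mapsto1-x$ preserves $\M$, $\A$ and $(\mathrm H_\rho)$. The estimates proved below for $\chi_Lz$ therefore also hold for $(1-\chi_L)z$.

\begin{proof}[Proof of Theorem \ref{obs}(a)]
Let $s$ be large, with $\Gamma=\Gamma(s)\ge4|a_1|_\infty$. Put
\[
\tau=\tau(s)=64\sqrt s/\Gamma,\qquad\beta=64s/\tau^2=\Gamma^2/64 .
\]
After a translation, consider $I=(-\tau/2,\tau/2)$. Let $\eta$ be the piecewise linear cutoff that equals $1$ for $|t|\le\tau/4$ and vanishes outside $I$. Then $|\eta'|\le\Gamma$, and $w=\chi_L\eta z$ solves
\[
(\partial_t-\A)w=-aw+\eta'\chi_Lz-[D_h^4,\chi_L]\eta z .
\]
Since $\A$ is symmetric, $\|\A\eta z\|\le\|(\partial_t-\A)\eta z\|\le2\Gamma\|z\|$.

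The weight $e^{s\varphi-\beta t^2}$ is at most $e^{2s}$. It is at most $e^{-2s}$ where $\eta'\ne0$, and at least $e^{-s}$ for $|t|\le\tau/8$. Theorem \ref{carl} and Lemma \ref{comm} with $\varepsilon=e^{-4s}$ give
\[
\frac\Gamma2e^{-s}\Big(\int_{-\tau/8}^{\tau/8}|\chi_Lz|_h^2dt\Big)^{1/2}\le C\Gamma e^{-2s}\|z\|+Ce^{14s}\|z\|_{G_0}.
\]
Add the reflected estimate. Because $\A\ge0$ and $|a|\tau\le16\sqrt s$, we have $|z(t)|_h\le e^{16\sqrt s}|z(t')|_h$ for $t\le t'$ in $\overline I$. Also $1/\tau\le\Gamma\le e^{2s}$. It follows that
\[
|z(-\tau/2)|_h^2\le Ce^{64\sqrt s-2s}|z(\tau/2)|_h^2+Ce^{32s+32\sqrt s}\|z\|_{G_0}^2 .
\]
For $s\ge C$, this implies \eqref{relaxed} with $\mathcal E=|z|_h^2$ and $O=|z|_{h,G_0}^2$.

Take $s_0=K\ell$ with $K\ge2$. Since $\Lambda(2\ell)\ge\lambda$, we have $\Lambda(s_0)\ge K\lambda/2$. Moreover, $s\tau(s)$ is decreasing and $\tau(s)\le576\Lambda(s)^{-3}$. For a large $K$ depending only on $G_0$, we thus have
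\[
\Gamma(s_0)\ge4|a_1|_\infty,\qquad T_*:=71\tau(s_0)\le\min\{T,1\},\qquad|a_1|_\infty T_*\le C\sqrt{s_0}\le C\ell .
\]
Lemma \ref{tele} completes the proof.
\end{proof}

For part (b), the process $Z$ must not appear on the right-hand side. The idea is to follow the centre of mass of $|e^{qx}w|^2$. Unless the source term is large, this centre moves to the right by a definite amount each time $q$ is increased, and it cannot leave $[0,1]$.

\begin{proposition}\label{core}
There is an absolute constant $C_0\ge160$ with the following property. Assume $(\mathrm H_\rho)$, put $B=(1+\mathcal H_\rho)/\rho$, and let
\[
h\le\rho/C_0,\qquad q_0\ge C_0/\rho,\qquad\Lambda(q_0)^4\ge C_0B^2,\qquad\gamma=\Lambda(q_0)^4/8 .
\]
Let $w,g,f\in L^2_{\mathbb F}(t_1,t_2;L^2_h(\M))$ satisfy
\begin{equation}\label{weq}
dw=(\A w-\gamma w-a_1w-a_2g-f)\,dt+g\,dW,\qquad w(t_2)=0 .
\end{equation}
Suppose that one of the following holds:
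\begin{itemize}
\item[(i)] $w$ vanishes at $x_1,x_2,x_{N-1},x_N$, and $R=e^{C_0/\rho}$;
\item[(ii)] $w$ vanishes at $x_{N-1},x_N$, $\ hq_0\ge C_0(\rho^{-1}+\log h^{-1})$, and $R=2$.
\end{itemize}
Then $\|w\|\le e^{2s}\|f\|$, where $s=Rq_0$.
\end{proposition}

\begin{proof}
All constants in this proof are absolute, and independent of $C_0$ once $C_0$ is large. Suppose, for a contradiction, that $\|w\|=1$ and $\|f\|<e^{-2s}$. The function
\[
F(p)=\log\|e^{px}w\|,\qquad p\in\mathbb R,
\]
is convex, with $F(0)=0$ and $h\le F'\le1$. Fix $q\ge q_0$ with $q+S\le s$, where $S=\frac18\min\{q,1/h\}$. Put $\mu=\Lambda(q)^4$, and
\[
m=\rho S\ \text{ in case (i)},\qquad m=\min\{\rho S,F(q-S)\}\ \text{ in case (ii)} .
\]
In both cases $m\ge C_0/8$. Steps 1--3 show that, for an absolute $\theta>0$,
\begin{equation}\label{convex}
\Delta:=F(q+S)-2F(q)+F(q-S)\ge\theta m .
\end{equation}

\emph{Step 1. A norm in which the coefficients are bounded multipliers.} Let
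\[
n(p)=e^{F(p)}+e^{-hp}+e^{p-s}.
\]
Then $-h\le(\log n)'\le1$, and $n\le3e^F$ on $[0,s]$. Let $d(\kappa)$ be the distance from $\kappa$ to $q$ on the cylinder $\Sigma=\mathbb C/(2\pi\ii/h)\mathbb Z$. For grid functions supported in $[-h,1]$, define
\[
|u|_\Theta^2=\int_\Sigma e^{-2\Theta}|\widehat u|^2,\qquad\Theta(\kappa)=\log n(\Re\kappa)+\frac\rho4\Big(d(\kappa)-\frac S{40}\Big)_+ ,
\]
where the integral is with respect to area. This is a finite, deterministic Hilbert norm. We write $\|\cdot\|_\Theta$ for the associated norm of processes.

Since $h\le\rho/4$, we have $\Theta(\kappa+\kappa')\le\Theta(\kappa)+(\Re\kappa')_++\rho|\kappa'|/2$. Multiplication by $e^{\kappa'x}$ translates $\widehat u$, so
\[
|e^{\kappa'x}u|_\Theta\le e^{(\Re\kappa')_++\rho|\kappa'|/2}|u|_\Theta\qquad(\kappa'\in\mathbb C).
\]
Let $\dist(\zeta,[0,1])=3\rho/4$. There is $\upsilon\in\mathbb C$ with $|\upsilon|=1$ and $\Re(\upsilon\zeta)=(\Re\upsilon)_++3\rho/4$. The formula
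\[
(\zeta-x)^{-1}=\upsilon\int_0^\infty e^{-r\upsilon\zeta}e^{r\upsilon x}dr\qquad(x\in\M)
\]
shows that multiplication by $(\zeta-x)^{-1}$ has norm at most $4/\rho$ on functions supported in $\M$. For such functions, Cauchy's formula on the curve $\dist(\zeta,[0,1])=3\rho/4$ gives, for a.e.\ $(t,\omega)$,
\begin{equation}\label{mult}
|a_ku|_\Theta\le CB|u|_\Theta,\qquad k=1,2 .
\end{equation}

\emph{Step 2. The transform is small near $q$.} On $h\mathbb Z$, write $\A w=D_h^4w-f_\partial$. In case (i), $f_\partial=0$. In case (ii), $f_\partial$ is supported in $\{-h,0\}$ and $\|f_\partial\|\le16h^{-4}\le16\mu$.

Apply It\^o's formula to $|w|_\Theta^2$ and use \eqref{mult}. The It\^o correction $\|g\|_\Theta^2$ absorbs the term containing $a_2g$, at the price of $CB^2\|w\|_\Theta^2$. Since $2\gamma+CB^2\le\mu/2$, we obtain
\begin{equation}\label{energy}
2\int_\Sigma e^{-2\Theta}\,\Re\Lambda^4\,\|\widehat w\|^2\le\frac{3\mu}4\|w\|_\Theta^2+\frac4\mu\|f+f_\partial\|_\Theta^2 .
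\end{equation}
By Lemma \ref{symbol}, this implies
\[
\|w\|_\Theta^2\le12\int_{\{d>S/20\}}e^{8d/S-2\Theta}\|\widehat w\|^2+16\mu^{-2}\|f+f_\partial\|_\Theta^2 .
\]
As $\rho S$ is large, on $\{d>S/20\}$ we have, with $p=\Re\kappa$,
\[
e^{8d/S-2\Theta}\le n(p)^{-2}e^{-\rho d/8}\le n(p)^{-2}e^{-\rho S/320}e^{-\rho|p-q|/16}.
\]
By \eqref{pars}, the first term is therefore at most $CSe^{-\rho S/320}$.

For the second term, note that $\|e^{px}f\|\le e^{-s}n(p)$ and $\|e^{px}f_\partial\|\le16\mu\,n(p)$ for all real $p$. For $p\ge q-S$, the latter bound improves to $16\mu e^{-F(q-S)}n(p)$. Use \eqref{pars} on each line $\Re\kappa=p$, and integrate in $p$ against $e^{-\rho(|p-q|-S/40)_+/2}$. Since $s\ge\rho S$, the second term is at most $CSe^{-cm}$.

On $\{d\le S/40\}$ we have $e^\Theta\le3e^{F(\Re\kappa)}$. Consequently,
\begin{equation}\label{small}
\frac1S\int_{|\kappa-q|\le S/40}e^{-2F(\Re\kappa)}\|\widehat w(\kappa)\|^2\le Ce^{-cm}.
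\end{equation}

\emph{Step 3. Propagation of smallness.} Put $\bar x=(F(q+S)-F(q-S))/(2S)$ and
\[
U(\zeta)=S^{1/2}e^{-F(q)-S\bar x\zeta}\,\widehat w(q+S\zeta).
\]
This is an entire function with values in $L^2(\Omega\times(t_1,t_2))$. By convexity,
\[
F(p)\le F(q)+\bar x(p-q)+\Delta/2\qquad(|p-q|\le S).
\]
Hence \eqref{pars}, \eqref{small} and the mean value inequality give
\[
\|U\|\le Ce^{\Delta/2}\ \text{ for }|\Re\zeta|\le\tfrac12,\qquad\|U\|\le Ce^{\Delta/2-cm}\ \text{ for }|\zeta|\le\tfrac1{80}.
\]

We claim that $\int_{-K}^K\|U(\ii r)\|^2dr\ge\pi$ for an absolute $K$. If $q\ge1/h$, this follows from \eqref{pars} with $K=8\pi$. If $q<1/h$, we are in case (i) and $\mu\le CS^4$. Repeat the derivation of \eqref{energy} with the norm $|e^{qx}\cdot|_h$ in place of $|\cdot|_\Theta$, and use \eqref{garding}. This gives
\[
\int_{-\pi/h}^{\pi/h}\xi^4\|\widehat w(q+\ii\xi)\|^2d\xi\le CS^4e^{2F(q)},
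\]
and the claim follows from \eqref{pars} and Chebyshev's inequality.

Apply the two-constants theorem \cite[Section 4.3]{Ransford} to the subharmonic function $\log\|U\|$ in
\[
\{|\Re\zeta|<\tfrac12,\ |\operatorname{Im}\zeta|<K+1,\ |\zeta|>\tfrac1{80}\}.
\]
It yields $\|U(\ii r)\|\le Ce^{\Delta/2-cm}$ for $|r|\le K$, with a smaller $c$. By the claim, $\Delta\ge2cm-C$. Since $m\ge C_0/8$, this proves \eqref{convex}.

\emph{Step 4. Iteration.} Put
\[
S_k=\tfrac18\min\{q_k,1/h\},\qquad q_{k+1}=q_k+4S_k,\qquad p_k=F'(q_k-2S_k)\in[h,1].
\]
Then $q_{k+1}-2S_{k+1}\ge q_k+S_k$. By convexity, the second difference in \eqref{convex} at $q_k$ is at most $S_k(p_{k+1}-p_k)$, and $F(q_k-S_k)\ge S_kp_k$. As long as $q_{k+1}\le s$, we therefore have
\[
p_{k+1}\ge p_k+\theta\rho\ \text{ in case (i)},\qquad p_{k+1}\ge p_k+\theta\min\{\rho,p_k\}\ \text{ in case (ii)} .
\]
These recursions force $p_k>1$ for some $k\le C/\rho$ in case (i), and for some $k\le C(\rho^{-1}+\log h^{-1})$ in case (ii). For such $k$ and large $C_0$,
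\[
q_k\le\min\{(3/2)^kq_0,\ q_0+k/(2h)\}\le s,
\]
so the recursion does apply up to that index. This contradicts $p_k\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{obs}(b)]
Let $q_0$, $\gamma$ and $s=Rq_0$ be as in Proposition \ref{core}, in the case corresponding to Theorem \ref{one}. Then $1\le B\le\gamma\le e^s$. Put $\tau=\tau(s)=10s/\gamma$, assume that $\tau\le1$, and let $I=(t_1,t_2)\subset(0,T)$ have length $\tau$.

Write $\mathcal E(t)=\E|z(t)|_h^2$. Since $2B^2\tau\le s$, It\^o's formula gives
\begin{equation}\label{diss}
\mathcal E(t)+\frac12\E\int_t^{t'}|Z|_h^2\le e^s\mathcal E(t')\qquad(t_1\le t\le t'\le t_2).
\end{equation}
Let $\eta(t)=e^{-\gamma(t-t_1)}-e^{-10s}$, so that $\eta(t_2)=0$. It\^o's formula for $\langle\A\eta z,\eta z\rangle$ and the inequality $\A\ge0$ show that
\[
\|\A\eta z\|\le\|\eta(a_1z+a_2Z)-\eta'z\|\le Ce^{3s/2}\mathcal E(t_2)^{1/2}.
\]

In case (i), fix $\chi\in C_c^\infty(G;[0,1])$ equal to $1$ near $G\setminus G_0$. In case (ii), take $\chi=\chi_L$. Then $w=\chi\eta z$ and $g=\chi\eta Z$ satisfy \eqref{weq} with
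\[
f=[D_h^4,\chi]\eta z+\gamma e^{-10s}\chi z .
\]
Proposition \ref{core} and Lemma \ref{comm} with $\varepsilon=e^{-10s}$ give
\[
\|\chi\eta z\|\le Ce^{-6s}\mathcal E(t_2)^{1/2}+Ce^{32s}\|z\|_{G_0}.
\]
The same bound holds for $(1-\chi)\eta z$, trivially in case (i) and by reflection in case (ii).

On $(t_1,t_1+1/\gamma)$ we have $\eta\ge1/4$. Hence \eqref{diss} gives $\mathcal E(t_1)\le16e^{2s}\|\eta z\|^2$, and therefore
\[
\mathcal E(t_1)\le Ce^{-10s}\mathcal E(t_2)+Ce^{66s}\|z\|_{G_0}^2 .
\]
For $s\ge C$, this implies \eqref{relaxed} with $O=\E|z|_{h,G_0}^2$.

The function $s\tau(s)=80s^2\Lambda(s/R)^{-4}$ is decreasing, and all the conditions above persist when $q_0$ increases. It remains to choose a first value of $q_0$ that satisfies them, together with $71\tau\le\min\{T,1\}$. We have $\Lambda(q)\ge q$, and $\Lambda(q)\ge e^{qh/2}$ when $qh\ge1$. So we may take
\[
q_0=e^{C/\rho}\big(1+T^{-1/3}+\mathcal H_\rho^{1/2}\big)\quad\text{or}\quad q_0=\frac Ch\Big(\frac1\rho+\log(h^{-1}+T^{-1}+\mathcal H_\rho)\Big)
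\]
in cases (i) and (ii) respectively. Lemma \ref{tele} gives the result with the constant $e^{70Rq_0}$.
\end{proof}

\section{Proof of the controllability results}\label{s5}

\begin{proof}[Proof of Theorem \ref{two}]
We control each sample path and then take conditional expectations. This is the adapted lifting of L\"u and Wang \cite{LWlift}, which we carry out directly.

Work on $I=(0,T_*)$, with $T_*$ from Theorem \ref{obs}(a). Let $U$ be the matrix solution of $U'=(a_1-\A)U$ with $U(0)=\mathrm{Id}$. It is adapted, and $U$, $U^{-1}$ are bounded for fixed $h$. By Theorem \ref{obs}(a), almost surely,
\[
\mathcal G:=\int_0^{T_*}U^{-1}\chi_{G_0}(U^{-1})^\top dt\ge e^{-C\ell}\,\mathrm{Id}.
\]
Put
\[
\tilde u=-\chi_{G_0}(U^{-1})^\top\mathcal G^{-1}y_0,\qquad\tilde y(t)=-U(t)\int_t^{T_*}U^{-1}\tilde u\,dr .
\]
These processes are measurable. They satisfy $\tilde y'+\A\tilde y=a_1\tilde y+\tilde u$, $\tilde y(0)=y_0$ and $\tilde y(T_*)=0$, and $\int|\tilde u|_h^2=\langle\mathcal G^{-1}y_0,y_0\rangle$. Since $|a_1|_\infty T_*\le C\ell$, the energy estimate gives
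\begin{equation}\label{path}
\sup_t|\tilde y|_h^2+\int_0^{T_*}\big(\langle\A\tilde y,\tilde y\rangle+|\tilde u|_h^2\big)dt\le e^{C\ell}|y_0|_h^2 .
\end{equation}

Let $u(t)=\E[\tilde u(t)\mid\mathcal F_t]$. This process has a continuous adapted version and is supported in $G_0$. Let $(y,Y)$ solve the backward equation
\[
dy+\A y\,dt=(a_1y+u)\,dt+Y\,dW,\qquad y(T_*)=0 .
\]
It\^o's formula for $U^{-1}y$ and the adaptedness of $U$ give $y(t)=\E[\tilde y(t)\mid\mathcal F_t]$. In particular, $y(0)=y_0$. By Jensen's inequality and \eqref{path}, $\|u\|^2+\|y\|^2\le e^{C\ell}|y_0|_h^2$. It\^o's formula then gives
\[
\|Y\|^2=2\E\int_0^{T_*}\langle\A y-a_1y-u,y\rangle dt-|y_0|_h^2\le e^{C\ell}|y_0|_h^2 .
\]
Take $v=Y-a_2y$, and extend $y$, $u$ and $v$ by zero to $(T_*,T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{one}]
For solutions of \eqref{state} and \eqref{adj},
\begin{equation}\label{dual}
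\E\langle y(T),z_T\rangle=\langle y_0,z(0)\rangle+\E\int_0^T\big(\langle u,\chi_{G_0}z\rangle+\langle v,Z\rangle\big)dt .
\end{equation}
By Theorem \ref{obs}(b), the map $\chi_{G_0}z\mapsto-\langle y_0,z(0)\rangle$ is a well-defined linear functional on a subspace of $L^2_{\mathbb F}(0,T;L^2_h(\M))$. Its norm is at most $C_{obs}^{1/2}|y_0|_h$. Represent it by a process $u$ with the same bound. With $v=0$, \eqref{dual} gives $\E\langle y(T),z_T\rangle=0$ for every $z_T$, so $y(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gev}(i)]
Multiply $a_k$ by a fixed cutoff of Gevrey order $\sigma$ that equals $1$ on $[0,1]$. On that interval we obtain
\[
a_k(t,x)=\int_{\mathbb R}e^{\ii\xi x}\tilde a_k(t,\xi)\,d\xi,\qquad|\tilde a_k(t,\xi)|\le C_1e^{-2c_1|\xi|^{1/\sigma}},
\]
where $c_1,C_1$ depend on $L$ and $\sigma$. In $e^{\ii\xi x}$, replace $\xi$ by its representative $\xi'\in(-\pi/h,\pi/h]$ modulo $2\pi/h$. The values on $\M$ are unchanged, and the new function is entire. Since $|\xi'|\le|\xi|^{1/\sigma}(\pi/h)^{1-1/\sigma}$, condition $(\mathrm H_\rho)$ holds with $\rho=c_1(h/\pi)^{1-1/\sigma}$ and $\mathcal H_\rho$ independent of $h$. Apply Theorem \ref{one}(ii).

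If the coefficients are only bounded, use the interpolant $\sum_ia_k(t,x_i)\sinc(\pi(\zeta-x_i)/h)$, where $\sinc r=(\sin r)/r$. It gives $\mathcal H_\rho\le NLe^{\pi\rho/h}$. Apply Theorem \ref{one}(ii) with $\rho=h^{1/2}$.
\end{proof}

\section{Proof of the lower bounds}\label{s6}

\begin{proposition}\label{sharpT}
Let $a_1=a_2=0$, and suppose that $G_0$ is not dense in $G$. There is a nonzero $y_0\in C_c^\infty(G)$ such that, for $T\le c$ and $h\le h_0$, every pair of controls with $y(T)=0$ satisfies $\|u\|\ge e^{c\ell}|y_0|_h$.
\end{proposition}

\begin{proof}
Take $y_0$ supported in an interval at distance $d>0$ from $G_0$. Use \eqref{dual} with $z(t)=e^{-(T-t)\A}y_0$ and $Z=0$. For small $T$ and $h$,
\[
\|u\|\,\|z\|_{G_0}\ge\langle y_0,z(0)\rangle\ge|y_0|_h^2-T\langle\A y_0,y_0\rangle\ge\tfrac12|y_0|_h^2 .
\]
We bound $z$ by Davies' method of exponential weights \cite{Davies}. By \eqref{garding}, the operators $e^{\pm qx}e^{-t\A}e^{\mp qx}$ have norm at most $e^{17t\Lambda(q)^4}$. Hence, for $q>0$,
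\[
|z(t)|_{h,G_0}\le2e^{17T\Lambda(q)^4-qd}|y_0|_h .
\]
Take $q=\theta\ell$ with $0<\theta\le1$. We have $\Lambda(\ell)=\lambda(1+h\lambda)^{-1/2}$, $T\le8\lambda^{-3}$ and $\ell\ge\lambda/(1+h\lambda)$. Thus $T\Lambda(q)^4\le8\theta^4\ell$, and a small fixed $\theta$ gives the result.
\end{proof}

For Theorem \ref{gev}(ii), we build a coefficient that runs through bumps of all positions and widths as time passes. The noise then prevents a suitably weighted norm of $y$ from having its maximum in the middle of an uncontrolled interval.

\begin{proof}[Proof of Theorem \ref{gev}(ii)]
Put $\alpha=1/\sigma\in[1/2,1)$.

\emph{Step 1. The coefficient.} For $k\ge1$, let
\[
\delta_k=(k!)^{-2},\qquad\tilde E_k=\bigcup_{j\ge0}[j\delta_k,\,j\delta_k+\delta_{k+1}),\qquad E_k=\tilde E_k\setminus\bigcup_{k'>k}\tilde E_{k'} .
\]
The sets $E_k$ are disjoint, and $E_k$ is $\delta_k$-periodic. Each interval of $\tilde E_k$ consists of whole periods of every later $\tilde E_{k'}$, and $\sum_{k'\ge2}(k'+1)^{-2}<1/2$. So $E_k$ has density at least $\frac12(k+1)^{-2}$.

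If $\delta_k\le T$, divide $[0,T]$ into intervals with lengths in $[\delta_k,2\delta_k]$. On each of them, compare a function with its mean over $E_k$. For absolutely continuous $g\ge0$ this gives
\begin{equation}\label{average}
\int_0^Tg\le4(k+1)^2\int_{E_k\cap(0,T)}g+2\delta_k\int_0^T|g'| .
\end{equation}

For integers $\nu\ge1$ and $0\le l\le\nu$, put
\[
b_\nu(x)=\sinc^2(\nu x)\,e^{-\nu^{2-\alpha}x^2},\qquad a(t,x)=e^{-\varepsilon\nu^\alpha}b_\nu(x-l/\nu)\quad\text{for }t\in E_{\nu^3+l},
\]
and let $a=0$ at all other times. The absolute constant $\varepsilon>0$ is fixed in Step 4. Clearly $0\le a\le1$.

We have $|b_\nu(x+\ii r)|\le\exp(2\nu|r|+\nu^{2-\alpha}r^2)$. For $n\ge1$, Cauchy's inequality with radius $n/\max\{\nu,n^\sigma\}$ gives $|b_\nu^{(n)}|\le e^{3n}\max\{\nu,n^\sigma\}^n$. Since $\nu^ne^{-\varepsilon\nu^\alpha}\le(\sigma n/\varepsilon)^{\sigma n}$, the function $a$ satisfies \eqref{gevrey}.

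\emph{Step 2. The weight.} Normalize $\max|y_0|=1$. Choose $x_*$ and $d>0$ with $y_0(x_*)\ne0$ and $[x_*-d,x_*+d]\subset J$. Let $S_0$ be large, depending on $\sigma$, $T$, $d$, $x_*$ and $y_0$ but not on $h$, and let $h\le1/S_0$. With $\eta_0=10^{-8}$, define $\Phi$ by
\[
\Phi''=\eta_0\mathsf S^{2-\alpha},\qquad\mathsf S=\min\big\{\max\{S_0,|\Phi'|\},1/h\big\},\qquad\Phi(x_*)=\Phi'(x_*)=0 .
\]
As $x$ moves away from $x_*$, the slope $|\Phi'|$ reaches $S_0$ at distance $S_0^{\alpha-1}/\eta_0$. From there until $\mathsf S=1/h$, the function $\mathsf S^{\alpha-1}$ decreases at the rate $(1-\alpha)\eta_0$, and $\mathsf S^\alpha$ increases at the rate $\alpha\eta_0|\Phi'|$. For large $S_0$ it follows that $\mathsf S=1/h$ when $|x-x_*|\ge d/4$, and that
\begin{equation}\label{W1}
\mathsf S^\alpha\le S_0^\alpha+\eta_0\Phi,\qquad\Phi(x)\ge c_2h^{\alpha-2}\ \text{ for }|x-x_*|\ge d/2,
\end{equation}
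where $c_2=\eta_0d^2/32$.

Let $|\bar x-x_*|\le d/2$. Put $S=\mathsf S(\bar x)$, $q=-\Phi'(\bar x)$ and
\[
J_{\bar x}=\{x:|x-\bar x|\le10^3S^{\alpha-1}\}.
\]
For large $S_0$ we have $J_{\bar x}\subset J$. The bound on the derivative of $\mathsf S^{\alpha-1}$ gives $S/2\le\mathsf S\le2S$ on $J_{\bar x}$. Hence, on $J_{\bar x}$,
\begin{equation}\label{W2}
\Phi(x)-\Phi(\bar x)+q(x-\bar x)\le2\eta_0S^{2-\alpha}(x-\bar x)^2\le\frac{S^\alpha}{50},\qquad\Phi(x)\ge S^\alpha-2S_0^\alpha .
\end{equation}
Finally, either $|q|\le S$, or $S=1/h$ and $|q|\le\eta_0h^{\alpha-2}$. Because $\alpha\ge1/2$, in both cases
\begin{equation}\label{W3}
h|q|\le1+\eta_0S^\alpha,\qquad|q|\le S^2 .
\end{equation}

Put $\gamma=S_0^4$ and $\|X\|_\gamma=\|e^{\gamma t}X\|$. Define
\[
n(x)=\|y(\cdot,x)\|_\gamma,\qquad\mathcal N=\max_{x\in\M}e^{-\Phi(x)}n(x),\qquad\mathcal T=e^{\gamma T+2S_0^\alpha}\big(\E|y(T)|_h^2\big)^{1/2}.
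\]
For $\psi$ supported in $J$, the process $X_\psi=h\sum_x\psi(x)y(\cdot,x)$ satisfies an equation without controls:
\begin{equation}\label{Xeq}
dX_\psi=-X_{D_h^4\psi}\,dt+X_{a\psi}\,dW .
\end{equation}

\emph{Step 3. A wave packet on which the noise is small.} Let $\kappa=q+\ii\beta$, where $\tan(\beta h/2)=\tanh(qh/2)$ and $|\beta h/2|<\pi/4$. Then $|\beta|\le|q|$, and \eqref{parts} gives
\[
\Lambda(\kappa)^4=-|\Lambda(\kappa)|^4,\qquad|\Lambda(q)|\le|\Lambda(\kappa)|\le\sqrt2\,|\Lambda(q)|.
\]
Put $\mu=\gamma+|\Lambda(\kappa)|^4$. From $|q|\le|\Lambda(q)|\le Se^{h|q|/2}$ and \eqref{W3}, we get $S^4\le\mu\le CS^4e^{2\eta_0S^\alpha}$. Also $\cosh(qh/2)\le2\mu^{1/4}/S$. Therefore
\begin{equation}\label{symb2}
|\Lambda(\kappa+\ii\xi)^4-\Lambda(\kappa)^4|\le\mu\big((1+2|\xi|/S)^4-1\big)\qquad(\xi\in\mathbb R).
\end{equation}

We use a cutoff of Ehrenpreis type \cite[Sections 1.3--1.4]{Hor}. Put $M=\lceil S^\alpha\rceil$ and $r=30/S$. Let $\chi$ be the convolution of the indicator of $[-(4M+3)r,(4M+3)r]$ with $4M+2$ copies of the uniform density on $[-r,r]$. Then $0\le\chi\le1$ and $\chi=1$ on $[-r,r]$. The Fourier transform of $\chi$ is bounded by $2(4M+3)r\,|\sinc r\xi|^{4M+2}$. Define
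\[
\psi(x)=e^{\kappa(x-\bar x)}\chi(x-\bar x),\qquad\psi_k=\mu^{-k}\big(D_h^4-\Lambda(\kappa)^4\big)^k\psi\quad(0\le k\le M).
\]
These functions are supported within $(8M+5)r+2Mh\le800S^{\alpha-1}$ of $\bar x$. We have
\[
\sinc^4(r\xi)\big((1+2|\xi|/S)^4-1\big)\le(16/15)^4-1<e^{-1}.
\]
Fourier inversion for $\chi$, together with \eqref{symb2} and \eqref{W2}, now yields
\begin{equation}\label{psik}
|\psi_k(x)|\le(4M+3)e^{-k+q(x-\bar x)}\le(4M+3)e^{-k+S^\alpha/50+\Phi(\bar x)-\Phi(x)} .
\end{equation}

Write $X_k=X_{\psi_k}$. By \eqref{Xeq}, the drift of $X_k$ is $|\Lambda(\kappa)|^4X_k-\mu X_{k+1}$. It\^o's formula for $e^{2\gamma t}|X_k|^2$ gives
\[
|X_k(0)|^2+\|X_{a\psi_k}\|_\gamma^2+\mu\|X_k\|_\gamma^2\le\mu\|X_{k+1}\|_\gamma^2+e^{2\gamma T}\E|X_k(T)|^2 .
\]
Sum over $0\le k<M$. Bound $\|X_M\|_\gamma$ by \eqref{psik} and $n\le\mathcal Ne^\Phi$. Bound the terminal terms by \eqref{psik} and the last inequality in \eqref{W2}. Both contributions gain the factor $e^{-49S^\alpha/50}$, up to powers of $S$. For large $S_0$ we obtain
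\begin{equation}\label{packet}
|X_\psi(0)|+\|X_{a\psi}\|_\gamma\le e^{\Phi(\bar x)-S^\alpha/2}(\mathcal N+\mathcal T).
\end{equation}

\emph{Step 4. An interior maximum.} Suppose that $\mathcal N\ge1$, and that the maximum defining $\mathcal N$ is attained at a node $\bar x$ with $|\bar x-x_*|\le d/2$. We show that $\mathcal N\le\mathcal T$. Put $\bar n=n(\bar x)\ge1$. By \eqref{W2},
\begin{equation}\label{max}
e^{q(x-\bar x)}n(x)\le\bar n\,e^{2\eta_0S^{2-\alpha}(x-\bar x)^2}\qquad(x\in J_{\bar x}\cap\M).
\end{equation}

First we prove that, for $0<\vartheta\le1/4$ and all nodes with $|x-\bar x|\le\vartheta/S$,
\begin{equation}\label{holder}
\|e^{\kappa(x-\bar x)}y(\cdot,x)-y(\cdot,\bar x)\|_\gamma\le C\vartheta^{1/2}\bar n .
\end{equation}
We may assume $hS\le\vartheta$, since otherwise $x=\bar x$. Then $|q|\le S$. By \eqref{max}, $n\le C\bar n$ on $K=\{|x-\bar x|\le4/S\}$.

Let $w=\chi_0y$, where $\chi_0$ is a smooth cutoff at scale $1/S$, equal to $1$ for $|x-\bar x|\le1/S$ and to $0$ for $|x-\bar x|\ge2/S$. On $h\mathbb Z$,
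\[
dw+D_h^4w\,dt=[D_h^4,\chi_0]y\,dt+aw\,dW .
\]
Put $P=(S^2-D_h^2)^{1/2}$. Then $\langle D_h^4w,P^{-2}w\rangle\ge|Pw|_h^2-2S^2|w|_h^2$. By \eqref{leib} and antisymmetry,
\[
|\langle[D_h^4,\chi_0]y,P^{-2}w\rangle|\le CS|y|_{h,K}|Pw|_h .
\]
Apply It\^o's formula to $e^{2\gamma t}|P^{-1}w|_h^2$, and use $\gamma\le S^4$ and $|a|\le1$. This gives
\[
\|D_hw\|_\gamma^2\le\|Pw\|_\gamma^2\le|w(0)|_h^2+CS^2\,h\sum_{x\in K\cap\M}n(x)^2\le CS\bar n^2 .
\]
Hence $\|y(\cdot,x)-y(\cdot,\bar x)\|_\gamma^2\le|x-\bar x|\,\|D_hw\|_\gamma^2\le C\vartheta\bar n^2$. Since $|\kappa|\le2S$, \eqref{holder} follows.

Now put $\nu=\lceil S/\vartheta^2\rceil$. Choose $l$ with $|\bar x-l/\nu|\le1/(2\nu)$, and let $b=b_\nu(\cdot-l/\nu)$. Then $b\ge c$ for $|x-\bar x|\le1/\nu$, so
\[
m:=h\sum_xb(x)\chi(x-\bar x)\ge c/\nu .
\]
Moreover, $b(x)\le C|\nu(x-\bar x)|^{-2}e^{-S^{2-\alpha}(x-\bar x)^2/2}$. Use \eqref{holder} for $|x-\bar x|\le\vartheta/S$, and \eqref{max} at the other nodes. We get
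\[
\|X_{b\psi}-m\,y(\cdot,\bar x)\|_\gamma\le C\vartheta^{1/2}m\bar n+\frac{CS\bar n}{\vartheta\nu^2}\le C\vartheta^{1/2}m\bar n .
\]
The constant $C$ is absolute. In particular it does not depend on $\varepsilon$, since only $|a|\le1$ was used. Fix $\vartheta$ with $C\vartheta^{1/2}\le1/2$, and then fix $\varepsilon=\vartheta^2/8$. Thus
\[
\|X_{b\psi}\|_\gamma\ge c\bar n/\nu,\qquad\varepsilon\nu^\alpha\le S^\alpha/4 .
\]

Apply \eqref{average} to $g(t)=e^{2\gamma t}\E|X_{b\psi}(t)|^2$, with $k=\nu^3+l$. By \eqref{W3} and \eqref{max}, the function $b\psi$, its first four derivatives, and $n/\bar n$ are bounded by $e^{CS^2}$ on $J_{\bar x}$. So \eqref{Xeq} gives $\int_0^T|g'|\le e^{CS^2}\bar n^2$. Since $\delta_k\le e^{-S^3}$, the last term of \eqref{average} is absorbed by the left-hand side when $S_0$ is large.

For $t\in E_k$ we have $X_{b\psi}=e^{\varepsilon\nu^\alpha}X_{a\psi}$. Using \eqref{packet}, we obtain
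\[
e^{\Phi(\bar x)}\mathcal N=\bar n\le C\nu^4e^{S^\alpha/4}\|X_{a\psi}\|_\gamma\le\tfrac12e^{\Phi(\bar x)}(\mathcal N+\mathcal T)
\]
for large $S_0$. Hence $\mathcal N\le\mathcal T$.

\emph{Step 5. Conclusion.} The energy estimate for \eqref{state} gives $\max n\le C_2h^{-1/2}(1+\|u\|+\|v\|)$, with $C_2$ depending on $T$ and $S_0$. Wherever the maximum defining $\mathcal N$ is attained, Step 4 and \eqref{W1} yield
\[
\mathcal N\le1+\mathcal T+C_2h^{-1/2}e^{-c_2h^{\alpha-2}}(1+\|u\|+\|v\|).
\]
Finally, use \eqref{packet} with $\bar x=x_*$. There $\kappa=0$, $S=S_0$ and $\psi\ge0$. By the continuity of $y_0$, for large $S_0$,
\[
|X_\psi(0)|\ge|y_0(x_*)|/S_0\ge3e^{-S_0^\alpha/2}.
\]
Thus $\mathcal N+\mathcal T\ge3$. With $S_0$ now fixed, for all small $h$ we have
\[
1\le2\mathcal T+e^{-c_2h^{\alpha-2}/2}(\|u\|+\|v\|),
\]
which implies the assertion.
\end{proof}

\end{document}
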